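# On the Order Dependence of Recursive Estimators of a Probability Density

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The recursive density estimators of Yamato and of Wegman and Davies change when the sample is rearranged. It is shown that this is the price of forgetting data. Suppose that a nonrandomized recursive estimator is asymptotically within expected $L_1$ distance $r/N$ of a consistent symmetric estimator, for every density whose ratio to $f$ is near one. Then at every time its state lists the past observations exactly, with at most $r$ errors on average under $f$. The constant is sharp. In particular, a nonrandomized symmetric recursive estimator which is consistent for all densities retains the whole sample.

For a Hölder class of order $\beta$ on $[0,1]$, with randomization allowed, the least expected storage compatible with risk $O(N^{-\rho})$ and a worst-case rearrangement effect $O(N^{-\delta})$ is determined to within a logarithmic factor, for all $0<\rho\le 2\beta/(2\beta+1)$ and $\delta\ge0$. At the minimax rate the storage exponent is $1/(2\beta+1)$ without restriction, and $1/(\beta+1)$ if the law of the estimate may not depend on the order. If the estimate itself may not depend on the order, no finite storage suffices.

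*Keywords:* recursive estimators, symmetric statistics, consistency, storage, Hoeffding decomposition, maximal correlation.

*A.M.S. Classification Nos.* 62G07, 62G20, 62L12, 68W27.

## 1. Introduction

Suppose that independent real observations $X_1,X_2,\dots$ with density $f$ arrive one at a time. The estimator of Rosenblatt (1956) and Parzen (1962),

$$\hat f_N(x)=\frac1{Nh_N}\sum_{j=1}^N K\Big(\frac{x-X_j}{h_N}\Big),$$

is a symmetric function of the sample, but each change of bandwidth sends one back to the old data. The estimator of Wolverton and Wagner (1969) and Yamato (1971), and that of Wegman and Davies (1975),

$$f_N^*(x)=\frac1N\sum_{j=1}^N\frac1{h_j}K\Big(\frac{x-X_j}{h_j}\Big),\qquad f_N^\dagger(x)=\frac1{N\sqrt{h_N}}\sum_{j=1}^N\frac1{\sqrt{h_j}}K\Big(\frac{x-X_j}{h_j}\Big),$$

never return to the old data. They tie the bandwidth of an observation to its place in the sequence, so the same sample in another order gives another estimate. The defect is familiar elsewhere. Tokdar, Martin and Ghosh (2009) remove it from Newton's recursion by averaging over permutations of the sample. We ask whether it belongs to these formulas or to recursion as such, and what it costs to reduce it.

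By a *recursive estimator* we mean any scheme

$$M_n=U_n(M_{n-1},X_n),\qquad f_n=V_n(M_n),\qquad n\ge1,$$

where $M_0$ is constant, the state $M_n$ lies in a standard Borel space, and the maps are Borel. The state might be a table of values, a list of counters, or the sample itself. One scheme must serve for all sample sizes. The property we use is that, for $n\le N$,

$$f_N\ \text{ is a function of }\ (M_n,X_{n+1},\dots,X_N).\tag{1}$$

Section 2 treats nonrandomized schemes that are consistent on a full neighborhood of a density. Each forgotten observation is shown to cost $1/N$ in distance from any consistent symmetric estimator, in the worst case over the neighborhood. A symmetric scheme therefore forgets nothing, and the same holds for estimators of a median.

Sections 3 and 4 treat a Hölder class of order $\beta$, where forgetting is possible, and allow randomization. Put $\rho_0=2\beta/(2\beta+1)$. Up to a logarithm, a mean integrated squared error of order $N^{-\rho}$ requires $n^a$ expected bits at time $n$, with $a$ as follows. The three lines are special cases of Theorem 4.

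| Requirement on the estimate | $a$ for $0<\rho<\rho_0$ | $a$ for $\rho=\rho_0$ |
|---|---|---|
| none | $\rho/(2\beta)$ | $1/(2\beta+1)$ |
| symmetric in law | $\rho/(\beta(2-\rho))$ | $1/(\beta+1)$ |
| symmetric | $\rho/(2\beta(1-\rho))$ | no finite storage suffices |

The first line is essentially known: Quan and Lin (2022) obtain the corresponding result for one-pass regression. Wu, Wang and Deng (2026) determine the cost of working memory for a Gaussian mean. Neither paper restricts dependence on order.

The theorem of Darmois (1935), Koopman (1936) and Pitman (1936) limits the reduction of data under the assumption of sufficiency. The preprint arXiv:2612.28764 replaces sufficiency by order invariance of one particular rule, online natural gradient descent, and again arrives at exponential families. Here the rule is arbitrary and the statistical hypothesis in Section 2 is only consistency.

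In the theory of computation, Munro and Paterson (1980) show that finding the exact sample median in one pass takes linear storage. Feldman et al. (2006) simulate symmetric one-pass computations by merging summaries. Li, Nguyen and Woodruff (2014) reduce algorithms which allow deletions to linear sketches, and the thought behind Lemma 2 is akin to theirs: inputs that share a state can be exchanged repeatedly. Our two kinds of symmetry parallel the strong and weak history independence of Naor and Teague (2001).

All our density results concern the whole curve. Nothing is claimed about estimation at a single point.

## 2. Symmetry, Consistency and Forgetting

In this section estimators are nonrandomized and take values in $L_1(\mathbb R)$. We call $f_N$ *consistent at* $g$ if, in sampling from $g$, $\int_I f_N\to\int_I g$ in probability for every interval $I$. This is weaker than $L_1$ consistency. We begin with a consequence of the decomposition of Hoeffding (1948).

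**Lemma 1:** Let $X_1,\dots,X_N$ be i.i.d. and $n\le N$. Let $u=u(X_1,\dots,X_n)$ be square integrable with mean zero, and put

$$w(x)=\frac1n\sum_{j=1}^nE[u\mid X_j=x].\tag{2}$$

If $H$ is a symmetric square integrable function of $X_1,\dots,X_N$, then

$$\Big|E\Big[H\sum_{j=1}^Nw(X_j)\Big]-\frac NnE[uH]\Big|\le (Eu^2)^{1/2}(\operatorname{var}H)^{1/2}.$$

**Proof:** Write $H=EH+\sum_{A\ne\emptyset}H_A$. The terms are orthogonal, $H_A$ depends only on the $X_j$ with $j\in A$, and it vanishes when any one of these is integrated out. By symmetry $H_{\{j\}}=\alpha(X_j)$ for a single function $\alpha$, and $EH_A^2=\sigma_{|A|}^2$ depends only on $|A|$. Hence

$$E\Big[H\sum_{j\le N}w(X_j)\Big]=NE[\alpha w],\qquad E[uH]=nE[\alpha w]+E[uH'],$$

where $H'$ is the sum of the $H_A$ with $A\subset\{1,\dots,n\}$ and $|A|\ge2$. Since $\binom nd\le(n/N)^d\binom Nd$,

$$EH'^2=\sum_{d\ge2}\binom nd\sigma_d^2\le (n/N)^2\operatorname{var}H .$$

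The Cauchy–Schwarz inequality completes the proof. □

The next lemma turns something that the state has forgotten into a direction in which a symmetric estimator can hardly move, however large the sample.

**Lemma 2:** Let $u_1,\dots,u_k$ be functions of $X_1,\dots,X_n$ with $|u_i|\le1$ and $E_f[u_i\mid M_n]=0$. Define $w_i$ from $u_i$ by (2) under $f$. For $0<\eta<1$ put

$$g_t=f\Big(1+\sum_it_iw_i\Big),\qquad t\in J=(-\eta/k,\eta/k)^k,$$

and let $E_t$ refer to sampling from the density $g_t$. Let $H$ be a bounded function of $(M_n,X_{n+1},\dots,X_N)$, and let $\tilde H$ be a bounded symmetric function of $X_1,\dots,X_N$. Then

$$\Big|\frac{\partial}{\partial t_i}E_t\tilde H\Big|\le(1-\eta)^{-n}\Big[(\operatorname{var}_t\tilde H)^{1/2}+\frac NnE_t|H-\tilde H|\Big].$$

**Proof:** Put $u=u_i\prod_{j\le n}f(X_j)/g_t(X_j)$, so that $|u|\le(1-\eta)^{-n}$. Integrating first over $X_1,\dots,X_n$ gives $E_tu=0$ and $E_t[uH]=0$. Therefore

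$$|E_t[u\tilde H]|\le(1-\eta)^{-n}E_t|H-\tilde H|.$$

Under $g_t$, the function (2) belonging to $u$ is $w_if/g_t$, which is the score $\partial\log g_t/\partial t_i$. Thus the first expectation in Lemma 1, applied to $\tilde H$, equals $\partial E_t\tilde H/\partial t_i$. □

Write $\mathcal X_n=\{X_1,\dots,X_n\}$. If $\hat{\mathcal X}$ is a finite set, its number of *errors* is the size of the symmetric difference $\hat{\mathcal X}\,\triangle\,\mathcal X_n$.

**Theorem 1:** Let $f$ be a density, let $0<\eta<1$, and let $\mathcal U$ be the set of densities $g$ with $|g-f|\le\eta f$. Let $f_N$ be a nonrandomized recursive estimator.

(a) Suppose that $\tilde f_N$ is any symmetric estimator which is consistent at every $g\in\mathcal U$, and that

$$\limsup_{N\to\infty}N\,E_g\|f_N-\tilde f_N\|_1\le r\qquad\text{for every }g\in\mathcal U .$$

Then for every $n$ there is a finite set $\hat{\mathcal X}$, a Borel function of $M_n$, with

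$$E_f\,\#(\hat{\mathcal X}\,\triangle\,\mathcal X_n)\le r .$$

(b) If $f_N$ is itself symmetric and consistent at every $g\in\mathcal U$, then for every $n$ the state $M_n$ determines $\mathcal X_n$ almost surely under $f$.

(c) For each integer $r\ge0$ there are estimators as in (a) for which no function of $M_n$, $n\ge r$, makes fewer than $r$ errors.

**Proof:** Fix $n$ and partition the line into intervals $I_1,\dots,I_k$. Let $Z_i$ be the number of $X_1,\dots,X_n$ in $I_i$, and let $z_i$ be an integer conditional median of $Z_i$ given $M_n$, under $f$. We first show that

$$\sum_iE_f|Z_i-z_i|\le r.\tag{3}$$

Put $u_i=\operatorname{sign}(Z_i-z_i)$ where $Z_i\ne z_i$. Because $z_i$ is a median,

$$\big|P(Z_i>z_i\mid M_n)-P(Z_i<z_i\mid M_n)\big|\le P(Z_i=z_i\mid M_n).$$

Hence $u_i$ can be defined on $\{Z_i=z_i\}$, with values in $[-1,1]$, so that $E_f[u_i\mid M_n]=0$. In the notation of Lemma 2,

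$$n\int_{I_i}w_if=E_f[u_iZ_i]=E_f[u_i(Z_i-z_i)]=E_f|Z_i-z_i|.\tag{4}$$

Let $H_{N,i}$ and $\tilde H_{N,i}$ be $\int_{I_i}f_N$ and $\int_{I_i}\tilde f_N$ truncated to $[0,1]$. The functions

$$D_N(t)=N\sum_iE_t|H_{N,i}-\tilde H_{N,i}|$$

are polynomials in $t$. Since $g_t\in\mathcal U$, we have $\limsup D_N(t)\le r$ for each $t\in J$. Let $\varepsilon>0$. The sets $\{t\in J:D_N(t)\le r+\varepsilon\text{ for all }N\ge m\}$ are closed in $J$ and cover it. By Baire's theorem one of them contains an open cube. Let $\chi$ be a smooth probability density with compact support in that cube.

By consistency, $E_t\tilde H_{N,i}\to\int_{I_i}g_t$ and $\operatorname{var}_t\tilde H_{N,i}\to0$, pointwise and boundedly in $t$. Integrating by parts before and after taking the limit,

$$\int\chi(t)\,\frac{\partial}{\partial t_i}E_t\tilde H_{N,i}\,dt\ \longrightarrow\ \int_{I_i}w_if .$$

By (1), Lemma 2 applies to $H_{N,i}$ and $\tilde H_{N,i}$. Integrate its conclusion against $\chi$, sum over $i$, and use (4). This gives

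$$\sum_iE_f|Z_i-z_i|\le(1-\eta)^{-n}(r+\varepsilon).$$

The hypotheses remain true when $\eta$ is decreased, so (3) follows.

Now let $\mu=E_f[\sum_{j\le n}\delta_{X_j}\mid M_n]$, a random measure of mass $n$. The observations are almost surely distinct, so the mass of $\mu$ at $x$ is $q(x)=P(x\in\mathcal X_n\mid M_n)$. Take $\hat{\mathcal X}=\{x:q(x)>\tfrac12\}$. Then

$$E\big[\#(\hat{\mathcal X}\,\triangle\,\mathcal X_n)\mid M_n\big]=n-\sum_x(2q(x)-1)_+ .\tag{5}$$

On the other hand, considering $z_i=0$ and $z_i\ge1$ separately shows that $E[\,|Z_i-z_i|\mid M_n]\ge\min\{\mu(I_i),1-\mu(I_i)\}$. Therefore

$$\sum_iE\big[\,|Z_i-z_i|\mid M_n\big]\ge n-\sum_i(2\mu(I_i)-1)_+ .\tag{6}$$

Take partitions which divide $[-l,l)$ into intervals of length $2^{-l}$ and have two unbounded cells, and let $l\to\infty$. For any finite measure,

$$\max_i\Big[\mu(I_i)-\max_{x\in I_i}q(x)\Big]\to0 .$$

Also, fewer than $2n$ cells have $\mu(I_i)>\frac12$. So the lower limit of the right side of (6) is at least the right side of (5). Fatou's lemma and (3) now prove (a).

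Part (b) is the case $\tilde f_N=f_N$, $r=0$.

For (c), let $\tilde f_N=\hat f_N$, with $K$ a probability density and $h_N\to0$. This is consistent at every density. Let $f_N$ be the same sum with its first $r$ terms omitted, and let $M_n=(X_{r+1},\dots,X_n)$. Then $\|f_N-\tilde f_N\|_1=r/N$ for $N\ge r$. The variables $X_1,\dots,X_r$ are continuous and independent of $M_n$, so any $\hat{\mathcal X}$ misses all of them almost surely. □

If the states take only countably many values, as in a digital machine, then $\hat{\mathcal X}$ misses all $n$ observations. The hypotheses of (a) then fail for every finite $r$.

The next theorem shows that the obstruction is already present for one real parameter, and that smooth recursions meet it at smooth densities.

**Theorem 2:** Consider a nonrandomized recursive scheme whose output is symmetric for every $N$.

(a) Let $f>0$ be a density. Suppose that the output $T_N$ is real, and converges in probability to the median of $g$ whenever $g/f$ is bounded away from $0$ and $\infty$. Then every $M_n$ determines $\mathcal X_n$ almost surely.

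(b) Suppose that, for a single $n$, the state $M_n$ takes values in $\mathbb R^{n-1}$ and is a $C^\infty$ function of $(x_1,\dots,x_n)$ on some nonempty open set. Then a density estimate $f_N$ produced by the scheme is inconsistent at some positive $C^\infty$ density.

**Proof:** Apply Lemma 2 with $k=1$ and $H=\tilde H=H_N$. It shows that if uniformly bounded symmetric functions $H_N$ of the output converge in probability to a constant $p(t)$ under each $g_t$, then the derivatives of $E_tH_N$ tend to zero boundedly. Thus

$$p(t)\ \text{ does not depend on }t.\tag{7}$$

For (a), fix $y$. After replacing $f$ by another admissible density, we may assume that its median is $y$. Let $Z$ be the number of $X_1,\dots,X_n$ not exceeding $y$, and put $u_1=(Z-E_f[Z\mid M_n])/n$. By (7) with $H_N=\arctan T_N$, every $g_t$ has median $y$. Hence

$$0=\int_{-\infty}^yw_1f=n^{-1}E_f[u_1Z]=E_fu_1^2 .$$

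So $Z$ is almost surely a function of $M_n$. The counts for all rational $y$ determine $\mathcal X_n$.

For (b), pass to an open subset on which the derivative $DM_n$ has constant rank. On a smaller open box, whose $n$ sides are disjoint intervals, there is a smooth vector field $v$ with $DM_n\,v=0$ and with some coordinate $v_j$ nowhere zero. Let $\chi\ge0$ be smooth, not identically zero, and compactly supported in the box. Put $\nu=\operatorname{div}(\chi v)$.

Integration by parts gives $\int G(M_n)\,\nu\,dx=0$ for all smooth $G$, and hence for all bounded Borel $G$. Let $f$ be the standard normal density, and let $u_1$ be a small positive multiple of $\nu/\prod_i f(x_i)$. Then $E_f[u_1\mid M_n]=0$, and $w_1$ is smooth with compact support.

On the $j$th side of the box, $w_1f$ is a positive multiple of the derivative of $x_j\mapsto\int\chi v_j\prod_{i\ne j}dx_i$. This last function is nonzero and compactly supported, so $\int_Iw_1f\ne0$ for some interval $I$. Consistency at all the $g_t$ would contradict (7), with $H_N$ equal to $\int_If_N$ truncated to $[0,1]$. □

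The procedure of Robbins and Monro (1951) estimates a median while carrying one number. By (a), no symmetric procedure of comparable generality can discard any part of the sample.

## 3. Lower Bounds for the Storage

Fix $\beta,L>0$ and let $\ell$ be the largest integer less than $\beta$. Let $\Sigma$ be the class of densities on $[0,1]$ with

$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}.$$

This class is uniformly bounded and equicontinuous. Estimates now take values in $L_2[0,1]$.

The maps $U_n$ and $V_n$ may depend on a random seed $\omega$, which is independent of the data and is stored free of charge. Each state $m$ has a length $|m|\in[0,\infty]$ in bits, subject at each time to Kraft's inequality $\sum_m2^{-|m|}\le1$. Write $X_\tau$ for the sample $X=(X_1,\dots,X_N)$ rearranged by a permutation $\tau$. The *risk*, the *rearrangement effect* and the *storage* are

$$R_N=\sup_{f\in\Sigma}E\|f_N-f\|_2^2,$$

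$$\Delta_N=\sup_{f\in\Sigma}E_f\max_\tau E_\omega\|f_N(X_\tau)-f_N(X)\|_1,$$

$$S(t)=\max_{1\le n\le t}\ \sup_{x\in[0,1]^n}E_\omega|M_n(x,\omega)| ,$$

with $S(t)=0$ for $t<1$.

The estimator is *symmetric* if it is symmetric for each $\omega$, and then $\Delta_N=0$. It is *symmetric in law* if, for each input, the distribution of $f_N$ over $\omega$ is unchanged by rearrangement. In that case the triangle inequality gives

$$\Delta_N\le2R_N^{1/2}.\tag{8}$$

We need the tensorization of maximal correlation, due to Witsenhausen (1975).

**Lemma 3:** Let $(V_j,W_j)$, $j\le N$, be independent pairs. Suppose that $\operatorname{var}E[\phi(V_j)\mid W_j]\le\gamma\operatorname{var}\phi(V_j)$ for all $j$ and all square integrable $\phi$. Then

$$\operatorname{var}E[\Phi\mid W_1,\dots,W_N]\le\gamma\operatorname{var}\Phi$$

for every square integrable $\Phi=\Phi(V_1,\dots,V_N)$.

**Theorem 3:** There are constants $c,C>0$, depending only on $\beta$ and $L$, for which the following holds for every recursive estimator. Let $R>0$, $R\ge R_N$ and $\Delta\ge\Delta_N$.

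(a) If $R+\Delta^2\le c$, then

$$S\big(CN(R+\Delta)\big)\ \ge\ c\,(R+\Delta^2)^{-1/(2\beta)} .$$

(b) If $R\le c$, then $S(N)\ge cR^{-1/(2\beta)}$.

(c) If $R_N=O(N^{-\rho_0})$ and $S(n)<\infty$ for every $n$, then $N\Delta_N\to\infty$.

**Proof:** Fix a $C^\infty$ function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\max|\psi|=1$. For an integer $k\ge1$ put

$$\psi_i(x)=\psi(kx-i+1),\qquad g_\vartheta=1+\sum_{i=1}^k\vartheta_i\psi_i,\qquad b=c_0k^{-\beta}.$$

Here $c_0\le\frac14$ is so small that $g_\vartheta\in\Sigma$ whenever $\max|\vartheta_i|\le2b$. Let $C_1=1/\int\psi^2$ and $T_i=C_1k\int f_N\psi_i$. The $\psi_i$ have disjoint supports. So, in sampling from such a $g_\vartheta$, and for any permutation $\tau$ with $(X,\tau)$ independent of $\omega$,

$$E|T(X)-\vartheta|_2^2\le C_1kR,\qquad E|T(X_\tau)-T(X)|_1\le C_1k\Delta .\tag{9}$$

Let $\lambda(x)=b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$. This density has Fisher information $\pi^2/b^2$. Let $A$ be a large constant, to be fixed below.

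To prove (a), we hide a small sample from a rough density inside a large sample from a smooth one, and then move it to the front. Put $\varepsilon=A(R+\Delta)$, and let $k$ be the largest integer for which $b\ge A(\sqrt R+\Delta)$. If $c$ is small enough, then $k$ exists and is at least a constant multiple of $(R+\Delta^2)^{-1/(2\beta)}$. Moreover $\varepsilon\le b\le\frac14$.

Let $\sigma_1,\dots,\sigma_k$ be independent fair signs. Independently of them, let $\theta_1,\dots,\theta_k$ be i.i.d. with density $\lambda$. Put $\vartheta=\theta+\varepsilon\sigma/2$. Then $g_\vartheta\in\Sigma$ and

$$g_\vartheta=\varepsilon\,g_{\sigma/2}+(1-\varepsilon)\,g_{\theta/(1-\varepsilon)},\qquad g_{\sigma/2}\le3g_\vartheta .$$

Draw $X_1,\dots,X_N$ from this mixture, and call an observation *marked* if it comes from the first component. Put $Y_j=X_j$ if $X_j$ is marked, and $Y_j=*$ otherwise. Observe that $\theta$ is independent of $(Y,\sigma,\omega)$.

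Let $\nu$ be the number of marks. Let $\tau$ move the marked observations to the front, preserving the order within each group, and let $M$ be the state after they have been read. Given $(Y,\sigma,\omega)$, the joint law of the unmarked observations depends only on $\nu$. By (1), therefore,

$$G=E[T(X_\tau)\mid Y,\sigma,\omega]\quad\text{is a function of }(\nu,M,\omega).$$

We show that $G$ reveals most of $\sigma$. Put

$$F=E[T(X)\mid\sigma,\theta,\omega],\qquad H=E[T(X)\mid Y,\sigma,\theta,\omega].$$

Since $X$ is a sample from $g_\vartheta$, the vector $F$ is a function of $(\vartheta,\omega)$.

First fix $(\sigma,\theta,\omega)$. Let $E_1$ and $E_0$ denote expectations under the marked and unmarked components. If $E\phi(X_j)=0$, then $(1-\varepsilon)E_0\phi=-\varepsilon E_1\phi$, and so

$$E\big(E[\phi(X_j)\mid Y_j]\big)^2=\varepsilon E_1\phi^2+(1-\varepsilon)(E_0\phi)^2\le\frac{\varepsilon}{1-\varepsilon}E_1\phi^2\le4\varepsilon E\phi(X_j)^2 .$$

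Lemma 3, applied to each coordinate of $T$, and (9) give

$$E|H-F|_2^2\le4\varepsilon\,C_1kR .\tag{10}$$

Next consider the bias $B=F-\vartheta$, for which $E|B|_2^2\le C_1kR$. Let $\lambda_\pm$ be the translates of $\lambda$ by $\pm\varepsilon/2$. Since $\sigma_i$ is a fair sign, the pairs $(\vartheta_i,\sigma_i)$ satisfy the hypothesis of Lemma 3 with

$$\gamma=E\big(E[\sigma_i\mid\vartheta_i]\big)^2=\frac12\int\frac{(\lambda_+-\lambda_-)^2}{\lambda_++\lambda_-}\le\int\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2\le\frac{\pi^2\varepsilon^2}{4b^2}.$$

Applying the lemma for fixed $\omega$,

$$E\big|E[B\mid\sigma,\omega]-E[B\mid\omega]\big|_2^2\le3(\varepsilon/b)^2C_1kR .\tag{11}$$

Now $\theta$ has mean zero and is independent of $(Y,\sigma,\omega)$. Hence

$$E[T(X)\mid Y,\sigma,\omega]=\varepsilon\sigma/2+E[B\mid\sigma,\omega]+E[H-F\mid Y,\sigma,\omega].$$

Combine this with (9), (10), (11) and the inequality $|\cdot|_1\le\sqrt k\,|\cdot|_2$. For a constant $C_2$ depending only on $\psi$,

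$$E\big|G-E[B\mid\omega]-\varepsilon\sigma/2\big|_1\le C_2k\Big(\Delta+\sqrt{\varepsilon R}+\frac{\varepsilon\sqrt R}{b}\Big)\le\frac{3C_2k\varepsilon}{\sqrt A}.$$

Fix $A$ so that $6C_2/\sqrt A\le\frac1{10}$. The signs of $G-E[B\mid\omega]$ then differ from $\sigma$ in at most $k/10$ places on average.

By Markov's inequality, $\nu>10\varepsilon N$ has probability at most $\frac1{10}$. On that event replace $M$ by a blank, and call the result $M'$. From $(\nu,M',\omega)$ we can recover $\sigma$ with at most $k/5$ errors on average, while $(\nu,\omega)$ is independent of $\sigma$. Let $H_2$ be the binary entropy function. Fano's inequality in each coordinate, followed by Kraft's inequality, gives

$$\frac k4\le k\big(1-H_2(\tfrac15)\big)\le I(\sigma;M'\mid\nu,\omega)\le E\big[\,|M|\,;\,1\le\nu\le10\varepsilon N\big]\le S(10\varepsilon N).$$

This proves (a).

For (b), let $k$ be the largest integer with $b\ge A\sqrt R$, and sample from $g_{b\sigma}$. By (9), for large $A$ the signs of $T$ differ from $\sigma$ in at most $k/5$ places on average. Since $T$ is a function of $(M_N,\omega)$, the same two inequalities give $S(N)\ge k/4$.

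For (c), take $R$ to be a constant multiple of $N^{-\rho_0}$ and choose $k$ as in (b). Then $k\to\infty$ and $NR=O(k)$. Let the $\vartheta_i$ be i.i.d. with density $\lambda$, and let $F=E[T\mid\vartheta,\omega]$. Integrating by parts as in the van Trees inequality (see Gill and Levit (1995)), we obtain for large $A$

$$\sum_iE\frac{\partial F_i}{\partial\vartheta_i}\ge k-\frac\pi b\sum_i\big(E(F_i-\vartheta_i)^2\big)^{1/2}\ge k-\frac{\pi k\sqrt{C_1R}}b\ge\frac k2 .\tag{12}$$

Fix $n$, and for the moment fix $\vartheta$ and $\omega$. Since $S(n)<\infty$, for almost every $\omega$ the state $M_n$ lies almost surely in a countable set. Let $s_i=\psi_i/g_\vartheta$ be the score, so that $|s_i|\le2$. Put $W_i=\sum_{j\le n}s_i(X_j)$, let $W_i'$ be its truncation to $[-2,2]$, and define

$$u_i=W_i'-E[W_i'\mid M_n].$$

Then $|u_i|\le4$. If $w_i$ is given by (2), Jensen's inequality yields $E(s_i-w_i)^2\le E(W_i-u_i)^2$.

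Let $Z_i$ count the first $n$ observations in $((i-1)/k,i/k]$, so that $EZ_i=n/k$. We have $|W_i-W_i'|\le2n\,1\{Z_i\ge2\}$ and $|W_i'|\le2Z_i$. With $P_0$ denoting uniform sampling, it follows that

$$\sum_iE(s_i-w_i)^2\le8n^2\sum_iP(Z_i\ge2)+8n\,E\max_iE[Z_i\mid M_n]\le\kappa_N(\omega),$$

where

$$\kappa_N(\omega)=\frac{8n^4}k+8n^2\sum_m\min\Big\{2^nP_0(M_n=m),\frac1k\Big\}.$$

This bound does not involve $\vartheta$, and $E\kappa_N\to0$ by dominated convergence.

Let $\tilde T$ be the average of $T(X_\tau)$ over all $\tau$. It has the same mean $F$ as $T$, and it satisfies the first bound in (9). Also $E[u_iT_i]=0$, by (1). Write $s_i=w_i+(s_i-w_i)$ and apply Lemma 1 to the first part:

$$\frac{\partial F_i}{\partial\vartheta_i}=E\Big[\tilde T_i\sum_{j\le N}s_i(X_j)\Big]\le\Big(4+\sqrt{N\,E(s_i-w_i)^2}\Big)(\operatorname{var}\tilde T_i)^{1/2}+\frac{4N}nE|T_i-\tilde T_i| .$$

Sum over $i$, average over $\vartheta$ and $\omega$, and use (9) and (12). We obtain

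$$\frac k2\le4k\sqrt{C_1R}+\sqrt{C_1kNR\,E\kappa_N}+\frac{4C_1kN\Delta_N}n=o(k)+\frac{4C_1kN\Delta_N}n .$$

Thus $\liminf N\Delta_N\ge n/(8C_1)$. Since $n$ is arbitrary, (c) follows. □

Part (a) concerns a single $N$. It says that the storage needed to write down the final answer must already be in use at a time of order $N(R+\Delta)$, provided $\Delta\le\sqrt R$. When sampling is open-ended, the scheme must therefore prepare for sample sizes far beyond the present one.

## 4. Estimators Attaining the Bounds

For $0<\rho\le\rho_0$ and $0\le\delta\le\infty$ put

$$a=a(\rho,\delta)=\frac1{2\beta}\max\Big\{\rho,\ \frac{\min(\rho,2\delta)}{1-\min(\rho,\delta)}\Big\}.$$

We read $N^{-\infty}$ as $0$.

**Theorem 4:** In the setting of Section 3, consider recursive estimators with

$$R_N=O(N^{-\rho}),\qquad\Delta_N=O(N^{-\delta}).\tag{13}$$

(a) Every such estimator has $\liminf n^{-a}S(n)>0$. If $\rho=\rho_0$ and $\delta\ge1$, then $S(n)=\infty$ for some $n$.

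(b) For every other pair $(\rho,\delta)$, some estimator satisfies (13) with $S(n)=O(n^a\log n)$.

(c) If $\delta=\rho/2$, that estimator may be taken symmetric in law. If $\rho<\rho_0$ and $\delta\ge\rho$, it may be taken symmetric, with $S(n)=O(n^a)$.

**Proof:** For $\delta>0$ and large $N$, Theorem 3(a) gives

$$S\big(C'N^{1-\min(\rho,\delta)}\big)\ge c'N^{\min(\rho,2\delta)/(2\beta)}.$$

Together with Theorem 3(b), Theorem 3(c) and the monotonicity of $S$, this proves (a).

All the constructions use counts. At *level* $k=1,2,4,\dots$, cut $[0,1]$ into $k$ equal bins, and cut each bin into $\ell+1$ equal cells. There are $k'=(\ell+1)k$ cells.

For $v\in\mathbb R^{k'}$, let $Q_kv$ be the function which is a polynomial of degree at most $\ell$ on each bin and has integral $v_i$ over the $i$th cell. It exists and is unique, since a polynomial with zero integral on $\ell+1$ cells has $\ell+1$ zeros. Let $v(f)$ be the vector of cell probabilities. Scaling and Taylor's formula give, uniformly for $f\in\Sigma$,

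$$\|Q_kv\|_1\le C|v|_1,\qquad\|Q_kv\|_2^2\le Ck|v|_2^2,\qquad\|Q_kv(f)-f\|_\infty\le Ck^{-\beta}.$$

From here on $C$ may change from line to line, and may depend on $\rho$ and $\delta$.

At time $N$ the level used for output is $k=k_N$, the least power of two not below $N^{\rho/(2\beta)}$. If $Z$ is the full vector of cell counts, the symmetric estimator $\bar f_N=Q_k(Z/N)$ has risk at most

$$C(k^{-2\beta}+k/N)=O(N^{-\rho}).$$

In Cases 1 and 2 below we have $a<1$, and we put $p_k=k^{1-1/a}$. In both cases

$$k/p_k\asymp N^{1-\min(\rho,\delta)}\qquad\text{at }k=k_N.\tag{14}$$

*Case 1: $\rho<\rho_0$ and $\delta\ge\rho$.* We select observations by their values, in the manner of Flajolet and Martin (1985). Let $\omega$ be uniform on $[0,1)$. By equicontinuity, choose a multiple $q_k$ of $k'$ such that every $f\in\Sigma$ oscillates by at most $k^{-\beta}$ on intervals of length $1/q_k$. At level $k$, count only the observations in

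$$B_k=\{x:(q_kx+\omega)\bmod1<p_k\}.$$

If $Z'$ is the resulting vector of counts, put $f_N=Q_k(Z'/(Np_k))$. This estimator is recursive and symmetric.

Each cell is a union of intervals of length $1/q_k$, and $B_k$ occupies exactly the fraction $p_k$ of each. So, for every $\omega$, the mean of $Z_i'/(Np_k)$ is within $k^{-\beta}/k'$ of $v_i(f)$. The variances sum to at most $C/(Np_k)$. By (14),

$$R_N\le C\big(k^{-2\beta}+k/(Np_k)\big)=O(N^{-\rho}).$$

To store the state, list the nonempty levels. For a level with total count $z\ge1$, give $k$, $z$ and the position of $Z'$ among at most $\binom{z+k'}z$ possibilities. A prefix code does this in $C\Phi_k(z)$ bits, where

$$\Phi_k(z)=z\log(1+k'/z)+k'\log(1+z/k')\ \ge\ \log\binom{z+k'}z\ \ge\ \log(z+k').$$

The function $\Phi_k$ is concave, with $\Phi_k(0)=0$. For every input of length $n$ we have $E_\omega z=np_k$. Hence the expected length is at most $C+C\sum_k\Phi_k(np_k)$.

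Put $y=k/n^a$, so that $np_k=ky^{-1/a}$. Then

$$\Phi_k(np_k)\le Cn^a\min\{y,\,y^{1-1/a}\}\,(1+|\log y|).$$

Since $y$ runs through a geometric progression and $a<1$, the sum is $O(n^a)$.

*Case 2: $\rho/2\le\delta<\rho$.* We use the counting samples of Gibbons and Matias (1998), called sample and hold by Estan and Varghese (2002). Each cell at each level has a counter, initially zero. An observation that falls in a cell with a positive counter increases it by one. If the counter is zero, it is set to one with probability $p_k$, by an independent toss. Let $f_N=Q_k(Z'/N)$, where $Z'$ is the vector of counters.

For any input we may write $Z_i'=(Z_i-\Gamma_i)_+$. Here the $\Gamma_i$ are independent geometric variables, counting failures before a first success of probability $p_k$. The law of $Z'$ thus depends only on $Z$, and $f_N$ is symmetric in law.

Since $E\Gamma_i^2\le2/p_k^2$, (14) gives, for every input,

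$$E_\omega\|f_N-\bar f_N\|_2^2\le Ck\,E|\Gamma|_2^2/N^2\le C\big(k/(Np_k)\big)^2=O(N^{-2\delta}).$$

Because $\bar f_N$ is symmetric and $2\delta\ge\rho$, (13) follows.

At time $n$, the expected number of positive counters at level $k$ is at most $\min(k',np_k)$. Each is stored, with its address, in $C\log(2kn)$ bits. Summing over the levels gives $S(n)=O(n^a\log n)$.

*Case 3: $\delta<\rho/2$.* For $2^j\le N<2^{j+1}$, $j\ge1$, let $e_N$ be the estimator $\bar f_{2^{j-1}}$ computed from the observations with indices in $(2^{j-1},2^j]$, and let $e_1=1$. Two count vectors suffice to maintain it. Its risk is $O(N^{-\rho})$ and its storage is $O(n^{\rho/(2\beta)}\log n)$. Since $\|e_N\|_1\le C$, this settles $\delta=0$.

For $\delta>0$, also run the estimator of Case 2 for the pair $(2\delta,\delta)$, and call it $\check f_N$. Let $f_N$ be the projection of $e_N$ onto the $L_2$ ball with center $\check f_N$ and radius $AN^{-\delta}$, where $A$ is a large constant. Then $\Delta_N=O(N^{-\delta})$, the total storage is $O(n^a\log n)$, and

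$$\|f_N-f\|_2\le\|e_N-f\|_2+\big(\|\check f_N-f\|_2-AN^{-\delta}\big)_+ .$$

Let $k\asymp N^{\delta/\beta}$ now be the level used by $\check f_N$, and put $W=\sum_i(p_k\Gamma_i)^2/k'$, so that $EW\le2$. We have

$$\|\check f_N-f\|_2\le CN^{-\delta}(1+\sqrt W)+C\sqrt k\,|Z/N-v(f)|_2 .$$

The last term has second moment $O(k/N)=O(N^{-\rho})$. The variables $p_k\Gamma_i$ are independent, and each of their moments is bounded uniformly in $k$. So for every integer $m\ge1$,

$$E(\sqrt W-2)_+^2\le E(W-EW)^{2m}=O(k^{-m}).$$

Taking $A\ge3C$ and $m$ large gives $R_N=O(N^{-\rho})$.

*Case 4: $\rho=\rho_0\le\delta<1$.* Here $a=1$. Fix a large integer $m$. For each $X_j$, store its cell at the first level not below $j^m$. This takes $O(n\log n)$ bits in all.

The cells are nested, so at level $k=k_N$ all but at most $k^{1/m}$ observations can be counted. Let $f_N=Q_k(Z'/N)$, where $Z'$ is the vector of these counts. For every input,

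$$\|f_N-\bar f_N\|_1\le Ck^{1/m}/N,\qquad\|f_N-\bar f_N\|_2^2\le Ck^{1+2/m}/N^2 .$$

For large $m$ this gives (13). The four cases prove (b) and (c). □

The table in the Introduction follows. Its first line comes from Theorem 3(b) and the estimator $e_N$. Its second comes from (8) and $\delta=\rho/2$, and its third from $\delta=\infty$.

The risk bound in Case 1 holds for each fixed $\omega$. Setting $\omega=0$ gives a nonrandomized symmetric estimator which is consistent on $\Sigma$ and whose state lies almost surely in a countable set. So the neighborhood $\mathcal U$ in Theorem 1 cannot be replaced by a Hölder class.

As an example, take $\beta=2$ and require the classical risk $O(N^{-4/5})$. The storage exponent is

$$a=\begin{cases}1/5,&0\le\delta\le2/7,\\ \delta/(2-2\delta),&2/7\le\delta\le2/5,\\ 1/(5-5\delta),&2/5\le\delta\le4/5,\\ 1,&4/5\le\delta<1,\end{cases}$$

and no finite storage suffices for $\delta\ge1$. Thus about $n^{1/5}$ bits are enough if the order of the data may matter. About $n^{1/3}$ bits are needed if rearranging the data may change the estimate by no more than the order of its own statistical error. An estimate which does not change at all cannot be maintained in finite storage without giving up the rate.
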